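\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\EG}{\mathrm{EG}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\lVert #1\rVert_\star}

\title{Faster last-iterate convergence in matrix games with bandit feedback,
with sample complexity linear in the number of actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
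\maketitle

\begin{abstract}
We consider zero-sum matrix games with $K$ actions in total, in which each
player observes only its own action and the loss. \citet{F26} bound the
exploitability gap of the played policies by $\tO(t^{-1/4})$ at every round with
high probability, with a constant that grows at least linearly in $K$. Under the
same feedback, we obtain $\tO((K/t)^{1/3})$. The players evaluate auxiliary
policies at the largest amplitude that keeps the gap small, agree on this
amplitude through the losses, and run an extragradient method that absorbs the
resulting noise. When the minimax profile is unique, an extension reaches
$\tO(\sqrt{K/t})$ after a burn-in polynomial in $K$ and in a condition number.
This last rate is optimal even for players who observe each other's actions.
\end{abstract}

\section{Introduction}

In a zero-sum matrix game, two players each choose an action, and one pays the
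other an amount that depends on both choices. Each player has a minimax policy,
which secures the value of the game against every opponent \citep{vN}. When the
matrix is unknown, these policies can be learned by repeated play. With bandit
feedback and $K$ actions in total, regret minimization makes the average of the
past policies converge at the rate $\sqrt{K/t}$ \citep{AB,ZS}. Conversely, order
$K/\eps^2$ rounds are needed for accuracy $\eps$ \citep{MT}.

Last-iterate convergence asks for more. The policies actually played must be
nearly optimal at every round, including the rounds spent exploring. When the
opponent's actions are hidden, \citet{C23} obtained the rate
$\tO(\sqrt K\,t^{-1/8})$ with high probability, which \citet{C25} improved to
$\tO((K/t)^{1/5})$. \citet{F25} reached $\tO((K/t)^{1/4})$ in $L^2$ with a shared
seed, and proved an $\Omega(t^{-1/4})$ lower bound whose scope we discuss in
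Section~\ref{sec:problem}. Using the log-barrier, \citet{F26} then obtained the
exponent $1/4$ at all rounds with high probability. \citet{Za} evaluates their
bound as $\tO(K^2t^{-1/4})$, and the one-state case of \citet{Zb} gives
$\tO(Kt^{-1/4})$. For games whose unique equilibrium is pure, \citet{I25} prove
last-iterate convergence in expectation.

Faster rates are known when the players see each other's actions. In that model
\citet{H26} obtained $\tO(K^2/\sqrt t)$, and \citet{Za} the optimal
$\tO(\sqrt{K/t})$.

\medskip\noindent\textbf{Main contributions:} All our upper bounds hold with
hidden actions and no shared randomness, simultaneously at every round, with high
probability.
\begin{itemize}
\item Algorithm~\ref{alg:main} has gap $O(\log(Kt/\delta)\,(K/t)^{1/3})$ in every
game (Theorem~\ref{thm:main}). Accuracy $\eps$ thus takes $\tO(K/\eps^3)$ rounds,
against $\tO(\min\{K/\eps^5,K^4/\eps^4\})$ for the comparable results above. The
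linear dependence on $K$ is optimal. A better exponent of $t$ bought with a
higher power of $K$ would not replace this bound: $K/\sqrt t$, for instance, is
larger until $t=K^4$.
\item Algorithm~\ref{alg:ext} keeps this guarantee. If the minimax profile is
unique, it also reaches $\tO(\sqrt{K/t})$ after a polynomial burn-in, and
$\tO(\sqrt{k/t})$ if the supports have size $k\ge2$ (Theorem~\ref{thm:ext}).
Observing the opponent's actions cannot improve this rate beyond logarithmic
factors (Proposition~\ref{prop:lower}).
\item In both algorithms, the players pass bits to each other through small
changes of policy. A variant that passes none has gap $\tO((K/t)^{1/4})$
(Proposition~\ref{prop:silent}), which already improves the high-probability
bounds above for hidden actions.
\end{itemize}

\section{Problem formulation}\label{sec:problem}

\paragraph{Zero-sum matrix game:}
The min-player has $A\ge2$ actions, the max-player has $B\ge2$ actions, and
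$K=A+B$. The mean losses form an unknown matrix $M\in[0,1]^{A\times B}$ of value
$v$. Profiles are elements $w=(\mu,\nu)$ of $W=\Delta_A\times\Delta_B\subset\R^K$,
and $w^\star=(\mu^\star,\nu^\star)$ denotes a minimax profile. The exploitability
gap is
\[
\EG(w)=\ex(\mu)+\ex(\nu),\qquad
\ex(\mu)=\max_b(M^\top\mu)_b-v,\qquad \ex(\nu)=v-\min_a(M\nu)_a .
\]
Both terms are non-negative. We write $e_a$ for a pure policy. When a vector of
$\R^K$ is paired with a vector indexed by the actions of one player, it is
restricted to these actions.

\paragraph{Sequential learning with bandit feedback:}
At round $t\ge1$, the actions $a^t\sim\mu^t$ and $b^t\sim\nu^t$ are drawn
independently given the past. Both players receive a number $\ell^t\in[0,1]$ whose
mean, given the past and the actions, is $M_{a^tb^t}$. The policy $\mu^t$ must be
a function of $(a^{t'},\ell^{t'})_{t'<t}$, and $\nu^t$ a function of
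$(b^{t'},\ell^{t'})_{t'<t}$. The players know $A$, $B$ and a confidence level
$\delta\in(0,1)$. We want to bound the gap of $w^t=(\mu^t,\nu^t)$ for all $t$.

The max-player is the min-player of the game $\one\one^\top-M^\top$, with losses
$1-\ell^t$. We therefore give most definitions and proofs for one side only. The
letter $C$ and the notation $O(\cdot)$ stand for universal constants.

\paragraph{Scope of the $t^{-1/4}$ lower bound:}
Theorem~5.1 of \citet{F25} assumes that $b^t$ is never observed, not even by the
max-player. It does not cover the model above, where each player sees its own
action. This is also the information used by the algorithm of \citet{F26}, whose
max-player needs $b^t$ for importance sampling. \citet{F25} note that nothing
formally prevents players from passing bits through their policies, and we make
use of this. The rounds spent doing so are counted, and they satisfy the same
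bound on the gap as all other rounds. Stricter notions of uncoupledness aim to
exclude such encodings \citep{DDK}, which is why we also give
Proposition~\ref{prop:silent}.

\section{Characterization through anchors}

For $z=(x,y)\in W$, define the pseudo-gradient and its centered version by
\[
F(z)=(My,\ \one-M^\top x),\qquad G(z)=(My-v\one,\ v\one-M^\top x).
\]
The coordinate $G(z)_i$ is the excess loss of action $i$ over the value. For all
$z,u\in W$,
\begin{equation}\label{eq:FG}
\ip{F(z)}{z-u}=-\ip{G(z)}{u}.
\end{equation}
A profile with a small gap may sample some actions too rarely for learning to
continue. We maintain a stronger property, under which an action can be rare only
if its excess loss is large.

\begin{definition}
Let $\beta(p)=1/(16\sqrt{Kp})$ and $\eps\in(0,2]$. A profile $w$ with positive
coordinates is an \textbf{$\eps$-anchor} if
$G(w)_i\ge\eps(\beta(w_i)-1)$ for every action $i$ of either player.
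\end{definition}

An $\eps$-anchor satisfies $\ex(\mu),\ex(\nu)\le\eps$ and $\eps\beta(w_i)\le3$.
The uniform profile is a $2$-anchor. The function $\beta$ has the shape of the
gradient of the $\frac12$-Tsallis entropy \citep{AB,ZS}. The condition plays the
role that the dual norm of the regularized operator plays in \citet{F26}.

\section{Intuition of the approach}

This section is informal and ignores logarithms. We work in epochs, each of which
turns an $\eps$-anchor $(\mu,\nu)$ into a $\frac34\eps$-anchor while playing only
profiles of gap $O(\eps)$.

Suppose first that the anchor is close to uniform. To evaluate $My$ for an
auxiliary policy $y$, the max-player plays $\nu+\rho(y-\nu)$ for $K/\eps^2$
rounds. By linearity, the min-player recovers $My$ with error $\eps/\rho$. This
differencing comes from \citet{C25}, and epochs that retain a baseline profile
appear in \citet{Za}. The amplitude $\rho\approx\eps$ is always safe, but it
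leaves a constant noise. Solving the game then takes $\eps^{-2}$ evaluations, that
is, $K/\eps^4$ rounds.

The larger amplitude $\rho\approx\eps/(\eps+\ex(y))$ is safe as well, and it makes
the noise a small multiple of $\eps+\ex(y)$. In Euclidean geometry, optimistic
methods are known to tolerate noise proportional to the operator \citep{Hs}. If the
same holds here, then $1/\eps$ evaluations suffice, that is, $K/\eps^3$ rounds.
There are three obstacles.
\begin{itemize}
\item The negative term in the analysis of entropic mirror-prox \citep{Ne,JNT}
does not control the gap, since an action of tiny probability barely moves. We
extrapolate with a squared $\ell_1$ norm and keep the entropy for the update. A
similar pairing of two steps is used for minimization by \citet{AO}.
\item The max-player chooses $\rho$, but only the min-player can tell whether it
is safe. We show that a player who notices a change of policy always has a safe
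reply that the opponent notices. This gives a channel, in the spirit of implicit
communication in multiplayer bandits \citep{BP}.
\item Anchors are not uniform. We weight each action by its excess loss, and we
restore the anchor property with an exploration bonus, as in EXP3.P \citep{Au}.
\end{itemize}

\section{Main algorithm}

We describe an epoch of level $\eps$ that starts from $w=(\mu,\nu)$. Let $C_0$ be a
large universal constant, and set
\begin{gather*}
\zeta=10^{-9},\qquad L=L(\eps)=\log\frac{C_0K^2}{\delta\eps^3},\qquad
n=\Big\lceil\frac{1024KL}{\zeta^2\eps^2}\Big\rceil,\\
m=\lceil\log_2(4/\eps)\rceil,\qquad \rho_j=2^{j-m}/200\quad(0\le j\le m).
\end{gather*}
Thus $\eps/1600\le\rho_0\le\eps/800$ and $\rho_m=1/200$. No constant has been
optimized.

\paragraph{Blocks:}
A \emph{block} consists of $n$ rounds in which the \emph{speaker} plays a fixed
policy and the \emph{listener} plays its part of $w$. A listening min-player
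computes
\[
f_a=\frac1{n\mu_a}\sum_{t\text{ in the block}}\ell^t\,\one\{a^t=a\}.
\]
The epoch starts with an opening block in which both players play $w$ and listen.
From its result $f^0$, the min-player defines
\[
s_a=\max\Big\{1+\beta(\mu_a),\ \frac{f^0_a-\ip{f^0}{\mu}}{2\eps}\Big\},\qquad
X=\{x\in\Delta_A:\ip sx\le3\},
\]
and the norms $\norm{x}=\sum_as_a|x_a|$ and $\dual g=\max_a|g_a|/s_a$. The
max-player defines its weights, its norms and its set $Y$ in the same way. We put
$Z=X\times Y$. On $\R^K$, each squared norm is the sum of the squared norms of the
two parts.

\paragraph{Shifts and estimates:}
The max-player \emph{plays $y$ at amplitude $\rho$} if it speaks for one block
with the policy $\nu+\rho(y-\nu)$. The \emph{shift} of this policy is
$d=\rho M(y-\nu)$, and the listener's \emph{reading} is $\hat d=f-f^0$. The policy
is \emph{safe} if $d_a\ge-\eps s_a$ for all $a$.

An \emph{estimate of $My$ at amplitude $\rho$} uses two new blocks, at amplitudes
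$\rho$ and $0$. If their results are $f'$ and $f''$, it returns
$f''+(f'-f'')/\rho$.

\paragraph{The channel:}
A \emph{signal} is a safe policy whose shift satisfies $\dual d>4\zeta\eps$. A
player who holds a signal sends a bit in one block, by playing the signal for $1$
and its part of $w$ for $0$. The listener decodes $1$ if
$\dual{\hat d}>2\zeta\eps$. The next procedure either estimates $My$ or gives a
signal to each player.

\medskip\noindent\textsc{Handshake}$(y)$. For $j=0,\dots,m$:
\begin{enumerate}
\item The max-player plays $y$ at amplitude $\rho_j$. The min-player is
\emph{alerted} if $|\hat d_a|>\eps s_a/4$ for some $a$, and it then fixes such an
$a$.
\item For $i=0,\dots,j$:
\begin{enumerate}
\item The min-player speaks. It plays $e_a$ at amplitude $\rho_i$ if it is
alerted, and $\mu$ otherwise. The max-player \emph{hears} if its reading has dual
norm above $6\zeta\eps$.
\item The max-player speaks. It plays $y$ at amplitude $\rho_j$ if it has heard,
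and $\nu$ otherwise.
\item The max-player declares the channel open if it has heard. The min-player
does so if its reading in (b) has dual norm above $2\zeta\eps$. A player who
declares it open leaves the procedure, and keeps the last policy it spoke with as
its signal.
\end{enumerate}
\end{enumerate}
If the channel never opens, return an estimate of $My$ at amplitude $\rho_m$.

\medskip\noindent\textsc{Query}$(y)$, once the channel is open. For
$j=0,\dots,m$, the max-player plays $y$ at amplitude $\rho_j$, and the min-player
answers with one bit. This bit stops the loop if $j=m$ or if
$\hat d_a<-\eps s_a/4$ for some $a$. Return an estimate of $My$ at the last
amplitude played.

\paragraph{The solver:}
Applying one of these procedures to $y$, and then to $x$ with the roles exchanged,
gives an estimate $\hat F(z)$ of $F(z)$ at $z=(x,y)$. Define
\[
\Psi(z)=3\sum_is_iz_i\log(s_iz_i),\qquad
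h(z)_i=2\eps\,\beta\Big(\frac{w_i+z_i}2\Big),\qquad R=18\log(3K),
\]
and let $D_\Psi$ be the Bregman divergence of $\Psi$. A \emph{run with step
$\gamma$} starts from $q^1=\arg\min_Z\Psi$. For
$l=1,\dots,N=\lceil20R/(\gamma\eps)\rceil$, it computes
\begin{align*}
g^l&=\hat F(q^l),&
z^l&\in\arg\min_{z\in Z}\ \ip{g^l}{z}+\tfrac1{2\gamma}\norm{z-q^l}^2,\\
\tilde g^l&=\hat F(z^l)-h(z^l),&
q^{l+1}&=\arg\min_{q\in Z}\ \ip{\tilde g^l}{q}+\tfrac2\gamma D_\Psi(q,q^l).
\end{align*}
It returns $\bar z=\frac1N\sum_lz^l$. Both problems split between the players, so
each one computes its own part and stores $O(K)$ numbers.

\begin{algo}[Anchored extragradient]\label{alg:main}
Start from the uniform profile $w$ and $\eps=2$, and repeat the following epoch.
\begin{enumerate}
\item Play the opening block and compute the weights.
\item \emph{Short run.} Do a run with $\gamma=10^{-7}/\eps$, using
\textsc{Handshake}. Abandon it if the channel opens.
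\item \emph{Long run.} If the channel has opened in this epoch, do a run with
$\gamma=10^{-4}$, using \textsc{Query}.
\item Set $w\gets(w+\bar z)/2$ and $\eps\gets3\eps/4$, where $\bar z$ is the
output of the completed run.
\end{enumerate}
\end{algo}

A player who meets an undefined instruction plays uniformly from then on. This
does not happen on the events of our theorems.

\begin{theorem}\label{thm:main}
If both players run Algorithm~\ref{alg:main}, then with probability at least
$1-\delta$,
\[
\EG(w^t)\le C\log\Big(\frac{Kt}\delta\Big)\Big(\frac Kt\Big)^{1/3}
\qquad\text{for all }t\ge1.
\]
\end{theorem}

\begin{proposition}\label{prop:silent}
Replace steps 2 and 3 by a single run with $\gamma=10^{-4}\eps$, in which all
estimates are taken at amplitude $\rho_0$. The schedule is then deterministic and
no bit is sent. With probability at least $1-\delta$, we have
$\EG(w^t)\le C\sqrt{\log(Kt/\delta)}\,(K/t)^{1/4}$ for all $t\ge1$.
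\end{proposition}

\section{Analysis of the algorithm}

We state here the steps of the proof of Theorem~\ref{thm:main}. They are proved in
Appendices~\ref{app:main} and~\ref{app:rec}.

\begin{lemma}\label{lem:block}
Consider $n$ rounds in which a profile $(x,y)$, fixed at their start, is played.
Let $f_a=\frac1{nx_a}\sum_t\ell^t\one\{a^t=a\}$, and let $L>0$ and $\eta\in(0,2]$
satisfy $nx_a\eta^2\ge4L$. Given the past, the variable $\Xi_a=(f_a-(My)_a)/\eta$
satisfies
\[
\E\,e^{\lambda\Xi_a}\le e^{\lambda^2/(4L)}\quad\text{for }|\lambda|\le2L,
\qquad \mathbb P(|\Xi_a|>1)\le2e^{-L}.
\]
\end{lemma}

If $w$ is an $\eps$-anchor, the lemma applies to every block with the
\emph{tolerance} $\eta=\zeta\eps\beta(\mu_a)\le\zeta\eps s_a$. A block is
\emph{accurate} if all its errors are within their tolerances. \emph{In the
remaining lemmas, we assume that $w$ is an $\eps$-anchor and that the blocks played
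are accurate.} In the dual norm, a reading is then within $2\zeta\eps$ of the
shift, and an estimate at amplitude $\rho$ has error at most $2\zeta\eps/\rho$. In
particular, bits are decoded correctly.

\begin{lemma}\label{lem:weights}
Let $r_i=2+G(w)_i/\eps$. Then $s_i\le r_i\le6s_i$ and
$\ip r\mu,\ip r\nu\le3$, so that $w\in Z$. For every action $i$, there is
$u^i\in Z$ such that $u^i_i\ge1/s_i$ and $\ip{G(z)}{u^i}\le G(z)_i/s_i$ for all
$z\in W$.
\end{lemma}

The error of a query is controlled by the gap of the game restricted to $Z$,
\[
\EG_Z(z)=\max_{u\in Z}\ip{F(z)}{z-u}.
\]

\begin{lemma}\label{lem:query}
Let $z=(x,y)\in Z$.
\begin{enumerate}
\item[(i)] A block whose speaker is safe has gap at most $3\eps$. Amplitude
$\rho_0$ is safe for every policy.
\item[(ii)] \textsc{Handshake}$(y)$ uses only safe policies. Either both players
declare the channel open after the same block and each holds a signal, or neither
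does and $\dual{M(y-\nu)}\le100\eps$.
\item[(iii)] \textsc{Query}$(y)$ uses only safe policies, and its last amplitude
satisfies $\eps/\rho\le5\,\EG_Z(z)+200\eps$.
\end{enumerate}
\end{lemma}

The main step is that the solver absorbs errors of this size. The long run
therefore needs only $O(\log K/\eps)$ iterations, as it would without noise.

\begin{lemma}\label{lem:solver}
A completed short run satisfies
\begin{equation}\label{eq:vi}
\frac1N\sum_{l=1}^N\ip{F(z^l)-h(z^l)}{z^l-u}\le\frac\eps4
\qquad\text{for all }u\in Z.
\end{equation}
The probability that a long run has accurate blocks and violates \eqref{eq:vi} is
at most $2Ke^{-L}$. The same holds for the run of Proposition~\ref{prop:silent}.
\end{lemma}

\begin{lemma}\label{lem:anchor}
If \eqref{eq:vi} holds, then $(w+\bar z)/2$ is a $\frac34\eps$-anchor.
\end{lemma}

An epoch thus has gap at most $3\eps$ and lasts $\tO(K/\eps^3)$ rounds.
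Appendix~\ref{app:final} sums these lengths.

\section{Extension to games with a unique minimax profile}

Let $\Pi$ be the orthogonal projection on vectors of sum zero. For a $k\times k$
matrix $H$, let
\[
\sigma(H)=\tfrac1k\min\{\norm{\Pi Hu}_2:\ \Pi u=u,\ \norm u_2=1\},
\]
with $\sigma(H)=\infty$ if $k=1$. This number is the same for $H^\top$ and for
$\one\one^\top-H$. It changes by at most $\eta$ when every entry changes by at most
$\eta$. If $\sigma(H)>0$, then for each $p\in\R^k$ there is a unique $u$ of sum
zero such that $Hu-p$ is a constant vector, and
\begin{equation}\label{eq:inv}
\norm u_1\le\sqrt k\,\norm u_2\le\norm p_\infty/\sigma(H).
\end{equation}

\begin{definition}
A game is \textbf{$\kappa$-regular} if it has a minimax profile $w^\star$ whose
supports $I$ and $J$ have the same size $k$, with $w^\star_i\ge1/\kappa$ on the
supports, $G(w^\star)_i\ge1/\kappa$ outside them, and $\sigma(M_{IJ})\ge1/\kappa$.
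\end{definition}

A game is regular for some $\kappa$ exactly when its minimax profile is unique
(Lemma~\ref{lem:unique}). This holds on an open dense set of matrices
\citep{BKS}. In such a game, a coarse model of $M$ is enough for approximate Newton
steps, and it also lets the players send $k-1$ bits per block. They learn this
model once, and check its validity without knowing $\kappa$. Let
$\Lambda=\eps^{-1/8}$, and write $M_I$ for the rows of $M$ in $I$.

\paragraph{Calibration:}
Call action $i$ \emph{heavy} if $w_i\ge1/\Lambda$, and \emph{bad} if
$\eps s_i\ge1/\Lambda$. Through the channel, the players exchange these labels and
the integers $\omega_i=\lceil w_i^{-1/2}\rceil$ of the heavy actions. Let $I$ and
$J$ be their sets of heavy actions.

For each pure policy of each player, they take an estimate at amplitude $\rho_0$
with blocks of $\lceil\Lambda^7\rceil n$ rounds. The tolerances of these blocks are
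divided by $\Lambda^{7/2}$. The listener clips the coordinates of its heavy actions
to $[0,1]$, rounds them to the nearest multiple of $\Lambda^{-3}$, and sends them.
This gives a common estimate $\hat M_{ab}$ whenever $a\in I$ or $b\in J$, where the
min-player's value is used on $I\times J$. The calibration \emph{succeeds} if every
action is heavy or bad, $|I|=|J|=k\ge2$, and $\sigma(\hat M_{IJ})\ge1/\Lambda$.

\paragraph{Tracking:}
After a success, $\Lambda$, $\omega$ and $\hat M$ stay fixed. For $p\in\R^I$, let
$U(p)$ be the vector of sum zero supported on $J$ such that $\hat M_IU(p)-p$ is
constant. Let $a_0$ be the first minimizer of $\omega$ on $I$. Starting from
$(x,y)=w$ and $\tau=\eps/\sqrt k$, the players repeat the following stage. Its
blocks have $\lceil8L(\tau)/(\zeta\tau)^2\rceil$ rounds. The listener plays its
part of $(x,y)$ and estimates only its heavy actions, with tolerances
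$\zeta\tau\omega_i$.
\begin{enumerate}
\item Both players play $(x,y)$ for one block and listen. The min-player obtains
$f\in\R^I$. Clipping $f$ to $[0,1]$ and rounding it to multiples of $\zeta\tau$
gives $\bar f$.
\item They exchange their rounded vectors, $k-1$ bits per block. To send
$\chi\in\{0,1\}^I$ with $\chi_{a_0}=0$, the max-player plays $y+U(p)$, where
$p_a=\tau\omega_a\chi_a$. The min-player subtracts $f$ from the result to get
$\hat d$, and decodes $\chi_a=1$ if $\hat d_a-\hat d_{a_0}>\tau\omega_a/2$.
\item The max-player computes the vector $y^+$ of sum one supported on $J$ such
that $\bar f+\hat M_I(y^+-y)-\tau\omega$ is constant on $I$. The min-player
computes $x^+$ symmetrically. They set $(x,y)\gets(x^+,y^+)$ and $\tau\gets\tau/2$.
\end{enumerate}

\begin{algo}[Anchored extragradient with tracking]\label{alg:ext}
Run Algorithm~\ref{alg:main}, with two additions in the epochs where
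$\Lambda\ge10^4K$.
\begin{enumerate}
\item After the opening block, run \textsc{Handshake}$(e_b)$ for an action $b$ of
the max-player that minimizes $s_b$. Skip the short run if the channel opens.
\item As soon as the channel is open, calibrate. On success, switch to tracking
forever. Otherwise, go on to the long run.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:ext}
If both players run Algorithm~\ref{alg:ext}, the following holds with probability
at least $1-\delta$. The bound of Theorem~\ref{thm:main} is satisfied, whatever
the game. If the game is $\kappa$-regular with supports of size $k$, then for all
$t\ge C(K+\kappa)^{25}\log^3((K+\kappa)/\delta)$,
\[
\EG(w^t)\le
\begin{cases}
C\log(Kt/\delta)\sqrt{k/t}&\text{if }k\ge2,\\
C\log^2(Kt/\delta)\sqrt{K/t}&\text{if }k=1.
\end{cases}
\]
\end{theorem}

A standard application of Assouad's method shows that regularity does not allow a
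faster rate.

\begin{proposition}\label{prop:lower}
Let $k\ge2$ be even and $t\ge k^3$. For every algorithm, even one that observes
both actions, there is a $3k$-regular $k\times k$ game with full supports in which
$\E[\EG(w^t)]\ge\frac1{60}\sqrt{k/t}$.
\end{proposition}

\section{Conclusion}

Players who see only their own actions and losses can converge faster than
$t^{-1/4}$, with a number of rounds linear in the number of actions. When the
minimax profile is unique, hiding the actions costs only a polynomial burn-in and
logarithmic factors. The analysis leaves several questions.
\begin{itemize}
\item We do not claim that the exponent $1/3$ is optimal. What is the largest $c$
such that $\tO((K/t)^c)$ is achievable in every game and at every round?
\item Can $\tO((K/t)^{1/3})$ be reached by a single-loop method that sends no
bits?
\item Our constants and the degree of the burn-in are far from practical. How much
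can they be reduced?
\item Both players must follow the algorithm. Can the same bounds be combined with
low regret against an opponent who deviates?
\end{itemize}

\appendix

\section{Proof - Main lemmas}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $V_t=\ell^t\one\{a^t=a\}/(nx_a\eta)$, and let $\E_t$ be the expectation given
the rounds before $t$. Then $\Xi_a=\sum_t(V_t-\E_tV_t)$, with
\[
0\le V_t\le\frac{\eta}{4L}\le\frac1{2L},\qquad
\E_tV_t^2\le\frac1{n^2x_a\eta^2}\le\frac1{4Ln}.
\]
As $e^u\le1+u+u^2$ for $|u|\le1$, we get
$\E_te^{\lambda(V_t-\E_tV_t)}\le e^{\lambda^2/(4Ln)}$ for $|\lambda|\le2L$.
Iterating over the rounds gives the first claim. Markov's inequality with
$\lambda=\pm2L$ gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The anchor property gives $r_a\ge1+\beta(\mu_a)$ and $|\mu^\top M\nu-v|\le\eps$.
Hence $\ip r\mu\le3$, and
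\[
\eps(r_a-3)\le(M\nu)_a-\mu^\top M\nu\le\eps(r_a-1).
\]
Since $\sum_a\mu_a\beta(\mu_a)\le1$, the quantity $f^0_a-\ip{f^0}\mu$ estimates
the middle term within $\zeta\eps(\beta(\mu_a)+1)\le\zeta\eps r_a$. It follows that
$s_a\le r_a$ and $2s_a\ge(1-\zeta)r_a-3$. As $s_a\ge1$, the latter gives
$r_a\le6s_a$.

Let $u^a=((1-1/s_a)\mu^\star+e_a/s_a,\ \nu^\star)$. For every $(x,y)\in W$, the
optimality of $w^\star$ gives
\[
\ip{My-v\one}{\mu^\star}\le0,\qquad \ip{v\one-M^\top x}{\nu^\star}\le0 .
\]
This proves the bound on $\ip{G(z)}{u^a}$. Applied to $w$, it gives
$\ip s{\mu^\star}\le\ip r{\mu^\star}\le2$ and likewise $\ip s{\nu^\star}\le2$.
Hence $u^a\in Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
(i) A safe shift satisfies $G(w)_a+d_a\ge\eps(r_a-2-s_a)\ge-2\eps$. So the speaker
has exploitability at most $2\eps$, and the listener at most $\eps$. At amplitude
$\rho_0$ we have $|d_a|\le\rho_0\le\eps s_a$.

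(ii) Consider level $j$, with shift $d=\rho_jM(y-\nu)$, and suppose that it is
safe. If the min-player is not alerted, all blocks of step 2 have zero shift, so
nobody hears or declares the channel open. Moreover
$\dual d\le\eps/4+2\zeta\eps\le\eps/2$, so level $j+1$ is safe. For $j=m$, this
bound reads $\dual{M(y-\nu)}\le100\eps$.

Suppose now that the min-player is alerted, so that $|d_a|\ge\eps s_a/5$. Both
$\ip ry$ and $\ip r\nu$ lie in $[0,18]$, because $y,\nu\in Y$ and $r\le6s$. Hence,
with or without an alert,
\begin{equation}\label{eq:mean}
|\ip d\mu|=\rho_j\,\eps\,|\ip r{y-\nu}|\le\eps/10 .
\end{equation}
The reply $e_a$ at amplitude $\rho_j$ has shift $d'=-\rho_jM^\top(e_a-\mu)$, and
\[
6\dual{d'}\ge|\ip{d'}{y-\nu}|=|d_a-\ip d\mu|\ge\eps/10 .
\]
Thus $\dual{d'}>8\zeta\eps$, and the max-player hears at some $i\le j$. A reply
that is not heard has a shift of dual norm at most $8\zeta\eps$, so the next reply
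is safe. The reply that is heard has a shift of dual norm above $4\zeta\eps$, so it
is a signal. Since $\dual d\ge\eps/5$, playing $y$ at amplitude $\rho_j$ is a
signal too. Block (b) therefore tells the min-player whether it was heard, and both
players leave together.

(iii) If the loop continues after level $j$, then $d_a\ge-\eps s_a/2$ for all $a$,
so the next level is safe. If it reaches $j=m$, then $\eps/\rho=200\eps$, and the
claim follows from $\EG_Z(z)\ge0$. Otherwise $d_a\le-\eps s_a/5$ for some $a$, and
\[
G(z)_a=G(w)_a+\frac{d_a}\rho\le6\eps s_a-\frac{\eps s_a}{5\rho}.
\]
By \eqref{eq:FG} and Lemma~\ref{lem:weights},
$\EG_Z(z)\ge-G(z)_a/s_a\ge\eps/(5\rho)-6\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
For every $z\in W$, since $\sum_i\sqrt{z_i}\le\sqrt{2K}$,
\[
\ip{h(z)}z\le\frac{2\sqrt2\,\eps}{16\sqrt K}\sum_i\sqrt{z_i}\le\frac\eps4 .
\]
Let $\bar h=\frac1N\sum_lh(z^l)$. By \eqref{eq:FG} and \eqref{eq:vi},
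$\ip{G(\bar z)-\bar h}u\ge-\eps/2$ for all $u\in Z$. Taking $u=u^i$ and using
$\bar h\ge0$ gives $G(\bar z)_i\ge\bar h_i-\eps s_i/2$. With $w'=(w+\bar z)/2$,
the convexity of $\beta$ gives $\bar h_i\ge2\eps\beta(w'_i)$. Finally
$G(w)_i\ge\eps(s_i-2)$ and $s_i\ge1$, so
\[
G(w')_i\ge\frac\eps2(s_i-2)+\eps\beta(w'_i)-\frac{\eps s_i}4
\ge\eps\beta(w'_i)-\frac{3\eps}4\ge\frac{3\eps}4\big(\beta(w'_i)-1\big).\qedhere
\]
\end{proof}

\section{Proof - Recursive bound}\label{app:rec}

We use the following facts. Every $u\in Z$ has $\norm u\le3\sqrt2$, so $Z$ has
diameter at most $9$. Since $s\ge1$ and $M$ has entries in $[0,1]$, we have
$\dual{F(z)-F(z')}\le\norm{z-z'}$. Since $h(z)_i\le2\sqrt2\,\eps\beta(w_i)$, we
have $\dual{h(z)}\le4\eps$.

For a positive $x\in X$, the Cauchy-Schwarz inequality gives
$\norm u^2\le\ip sx\sum_as_au_a^2/x_a\le3\sum_as_au_a^2/x_a$. So $\Psi$ is
$1$-strongly convex on $Z$. As $1\le\ip sx\le3$, the sum
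$\sum_as_ax_a\log(s_ax_a)$ lies in $[-3\log A,3\log3]$. The range of $\Psi$ on $Z$
is thus at most $R$, and $D_\Psi(u,q^1)\le R$ for $u\in Z$. All the $q^l$ are
positive, because $Z$ contains the positive point $w$.

For iteration $l$ of a run, write
\[
\alpha_l=\norm{z^l-q^l},\qquad \Gamma_l=\dual{\tilde g^l-g^l},\qquad
\xi^l=\hat F(z^l)-F(z^l),
\]
and let $\theta_l$ be the largest value of $\eps/\rho$ among its four estimates.
Both $\xi^l$ and $g^l-F(q^l)$ have dual norm at most $3\zeta\theta_l$, so
\begin{equation}\label{eq:Gamma}
\Gamma_l\le\dual{F(z^l)-F(q^l)}+6\zeta\theta_l+4\eps .
\end{equation}

\begin{lemma}\label{lem:rec}
For every $u\in Z$, the left side of \eqref{eq:vi} is at most
\[
\frac\eps{10}+\frac1N\sum_{l=1}^N\Big(2\gamma\Gamma_l^2-\frac{\alpha_l^2}{4\gamma}
+\ip{\xi^l}{u-z^l}\Big).
\]
\end{lemma}

\begin{proof}
Let $\alpha'=\norm{q^{l+1}-q^l}$ and
$T_l=\frac2\gamma(D_\Psi(u,q^l)-D_\Psi(u,q^{l+1}))$. The three-point inequality
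for $q^{l+1}$ and the minimality of $z^l$ give
\[
\ip{\tilde g^l}{q^{l+1}-u}\le T_l-\frac{\alpha'^2}\gamma,\qquad
\ip{g^l}{z^l-q^{l+1}}\le\frac{\alpha'^2-\alpha_l^2}{2\gamma}.
\]
Moreover,
\[
\ip{\tilde g^l-g^l}{z^l-q^{l+1}}\le\Gamma_l(\alpha_l+\alpha')
\le\frac{\alpha_l^2}{4\gamma}+\frac{\alpha'^2}{2\gamma}+\frac32\gamma\Gamma_l^2 .
\]
Adding the three inequalities yields
$\ip{\tilde g^l}{z^l-u}\le T_l+2\gamma\Gamma_l^2-\alpha_l^2/(4\gamma)$. We conclude
with $\sum_lT_l\le2R/\gamma\le N\eps/10$ and $F(z^l)-h(z^l)=\tilde g^l-\xi^l$.
\end{proof}

\begin{lemma}\label{lem:mart}
Fix $\lambda\in(0,1]$. Except with probability $2Ke^{-L}$, a run with accurate
blocks satisfies
\[
\sum_{l=1}^N\ip{\xi^l}{u-z^l}\le\frac2\lambda+36\lambda\sum_{l=1}^N(\zeta\theta_l)^2
\qquad\text{for all }u\in Z.
\]
\end{lemma}

\begin{proof}
Write $z^l=(x^l,y^l)$. The set $X$ lies in the convex hull of $0$ and the points
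$3e_a/s_a$. Fix one of these $A+1$ points $p$, so that $\norm{p-x^l}\le6$. The
estimate of $My^l$ uses two new blocks, played after $z^l$ and the amplitude $\rho$
are determined. Each of them contributes to $\ip{\xi^l}{p-x^l}$ a term
$S=\sum_ac_a\Xi_a$. Its coefficients are determined before the block, and satisfy
\[
\sum_a|c_a|\le6\zeta\eps/\rho\le1 .
\]
Jensen's inequality with weights proportional to $|c_a|$, followed by
Lemma~\ref{lem:block}, shows that
\[
\exp\big(\lambda LS-9\lambda^2L(\zeta\eps/\rho)^2\big)
\]
has conditional mean at most $1$. The product of these factors, frozen after the
first inaccurate block, is a non-negative supermartingale. Its final value exceeds
$e^L$ with probability at most $e^{-L}$. Otherwise, if all blocks are accurate,
\[
\sum_l\ip{\xi^l}{p-x^l}\le\frac1\lambda+18\lambda\sum_l(\zeta\theta_l)^2 .
\]
We take a union bound over the $K+2\le2K$ points of the two players, pass to convex
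combinations, and add the two players' inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
\textbf{Short run.} Here $\theta_l=200\eps$. Lemma~\ref{lem:query}(ii) gives
$\dual{F(z^l)-F(q^l)}\le200\sqrt2\,\eps$, so $\Gamma_l\le300\eps$ by
\eqref{eq:Gamma}. Thus $2\gamma\Gamma_l^2\le0.018\eps$. Also
$\ip{\xi^l}{u-z^l}\le27\zeta\theta_l\le0.01\eps$. Lemma~\ref{lem:rec} then gives
\eqref{eq:vi}.

\textbf{Long run.} We first bound $\theta_l$ in terms of $\alpha_l$. Let $u\in Z$
and $c\in(0,1]$. Comparing $z^l$ with $z^l+c(u-z^l)$ in the problem that defines
$z^l$ gives
\[
c\,\ip{g^l}{z^l-u}\le\frac{(\alpha_l+9c)^2-\alpha_l^2}{2\gamma}.
\]
Letting $c\to0$, we get $\ip{g^l}{z^l-u}\le9\alpha_l/\gamma$. Since
$\dual{F(z^l)-g^l}\le\alpha_l+3\zeta\theta_l$, this implies
\[
\EG_Z(z^l)\le9\alpha_l/\gamma+9\alpha_l+27\zeta\theta_l .
\]
By \eqref{eq:FG}, $\EG_Z(q^l)\le\EG_Z(z^l)+3\sqrt2\,\alpha_l$. With
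$\gamma=10^{-4}$, both restricted gaps are therefore at most
$10^5\alpha_l+27\zeta\theta_l$. Lemma~\ref{lem:query}(iii) now gives
\[
\theta_l\le5\cdot10^5\alpha_l+135\zeta\theta_l+200\eps,
\qquad\text{hence}\qquad \zeta\theta_l\le10^{-3}(\alpha_l+\eps).
\]
By \eqref{eq:Gamma}, $\Gamma_l\le5(\alpha_l+\eps)$. Using $\eps\le2$, we obtain
\[
2\gamma\Gamma_l^2+36(\zeta\theta_l)^2-\frac{\alpha_l^2}{4\gamma}
\le0.011(\alpha_l^2+\eps^2)-2500\,\alpha_l^2\le0.022\,\eps .
\]
By Lemma~\ref{lem:rec}, and Lemma~\ref{lem:mart} with $\lambda=1$, the left side of
\eqref{eq:vi} is at most $\eps/10+2/N+0.022\eps\le\eps/4$.

\textbf{Run of Proposition~\ref{prop:silent}.} Here $\theta_l\le1600$ and
$\dual{F(z^l)-F(q^l)}\le\sqrt2$. So $\Gamma_l\le10$ and
$2\gamma\Gamma_l^2\le0.02\eps$. We use Lemma~\ref{lem:mart} with $\lambda=\eps/2$.
As $N\ge10^5/\eps^2$, the noise contributes at most
$4/(\eps N)+18\eps(1600\zeta)^2\le0.01\eps$, and \eqref{eq:vi} follows.
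\end{proof}

\section{Proof - Calibration and tracking}

\begin{lemma}\label{lem:unique}
In a $\kappa$-regular game, let $w$ be any profile with $G(w)\ge-\eps\one$, where
$\eps\ge0$. Then $\norm{\mu-\mu^\star}_1$ and $\norm{\nu-\nu^\star}_1$ are at most
$4\kappa^2\eps$. A game is regular for some $\kappa$ if and only if its minimax
profile is unique.
\end{lemma}

\begin{proof}
Note that $\kappa\ge1$. We have
$\sum_b\nu_bG(w^\star)_b=v-\mu^{\star\top}M\nu\le\eps$ with non-negative terms, so
$\nu$ has mass at most $\kappa\eps$ outside $J$. Likewise
$\sum_a\mu^\star_a(G(w)_a+\eps)\le\eps$ gives $|G(w)_a|\le\kappa\eps$ on $I$. Let
$\nu'$ be obtained from $\nu$ by moving the mass outside $J$ to one action of $J$.
Then $\norm{M_I(\nu'-\nu^\star)}_\infty\le2\kappa\eps$, and \eqref{eq:inv} gives
$\norm{\nu'-\nu^\star}_1\le2\kappa^2\eps$. This proves the bound, and $\eps=0$
gives uniqueness.

Conversely, every matrix game has a minimax profile with
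$w^\star_i+G(w^\star)_i>0$ for all $i$ \citep{GT}. Suppose that it is the only
one. Let $u$ have sum zero and support in $J$, with $M_Iu$ constant. This constant
is $\mu^{\star\top}Mu=0$, so $\nu^\star+cu$ is a minimax policy for small $c$, and
$u=0$. Hence $\Pi M_{IJ}$ is injective on vectors of sum zero, and $|J|\le|I|$. By
symmetry $|I|=|J|$, and $\sigma(M_{IJ})>0$.
\end{proof}

From now on $\Lambda\ge10^4K$ and $\eps=\Lambda^{-8}$. A calibration uses only
signals and the amplitudes $0$ and $\rho_0$, so its gap is at most $3\eps$. It
lasts $O(K\Lambda^7+K^2\log\Lambda)\,n=O(n/\eps)$ rounds. Before rounding, its
error on a heavy action $a$ is at most
$2\zeta\eps\beta(\mu_a)/(\rho_0\Lambda^{7/2})\le\Lambda^{-3}/2$. Hence
\begin{equation}\label{eq:model}
|\hat M_{ab}-M_{ab}|\le\Lambda^{-3}\qquad\text{whenever $a$ or $b$ is heavy}.
\end{equation}
Note also that a policy in $X$ or $Y$ has mass at most $3\Lambda\eps$ on bad
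actions, and that $s_i\le r_i\le3\Lambda$ on heavy actions.

\begin{lemma}\label{lem:sound}
If a calibration succeeds, in any game, then there is a minimax profile $w^\star$
with supports $I$ and $J$ such that $G(w^\star)_i\ge1/(2\Lambda)$ outside the
supports and $\norm{\mu-\mu^\star}_1,\norm{\nu-\nu^\star}_1\le13\Lambda^2\eps$.
\end{lemma}

\begin{proof}
We have $|G(w)_a|\le3\Lambda\eps$ on $I$, and $G(w)_a\ge1/\Lambda-2\eps$ outside
$I$. Move the mass of $\nu$ outside $J$ to one action of $J$. The result $\nu'$
satisfies $\norm{\nu'-\nu}_1\le6\Lambda\eps$ and
$\norm{M_I\nu'-v\one}_\infty\le6\Lambda\eps$. By \eqref{eq:model},
$\sigma(M_{IJ})\ge1/(2\Lambda)$. So \eqref{eq:inv} gives a vector $\nu^\star$ of
sum one, supported on $J$, with $M_I\nu^\star$ constant and
$\norm{\nu^\star-\nu'}_1\le12\Lambda^2\eps$. Define $\mu^\star$ symmetrically.

These vectors are within $13\Lambda^2\eps=13\Lambda^{-6}$ of $\nu$ and $\mu$, so
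they are positive on $J$ and $I$. The vector $M\nu^\star$ on $I$ and the vector
$M^\top\mu^\star$ on $J$ both equal the constant $v'=\mu^{\star\top}M\nu^\star$,
and $|v'-v|\le3\Lambda\eps+13\Lambda^{-6}$. For $a\notin I$,
\[
(M\nu^\star)_a\ge v+1/\Lambda-2\eps-13\Lambda^{-6}\ge v'+1/(2\Lambda),
\]
and symmetrically for $b\notin J$. Thus $w^\star$ is a minimax profile and $v'=v$.
\end{proof}

\begin{lemma}\label{lem:track}
As long as the earlier blocks are accurate, Lemma~\ref{lem:block} applies to each
tracking block with the stated tolerances and with $L(\tau)$. The stage of scale
$\tau$ has $O(\log(1/\tau))$ blocks, and its gap is at most $35\sqrt k\,\tau$.
\end{lemma}

\begin{proof}
Take $w^\star$ from Lemma~\ref{lem:sound}. For $a\in I$ we have
$1\le\omega_a\le2\mu_a^{-1/2}\le2\sqrt\Lambda$. Hence
$\ip{\mu^\star}\omega\le2\sqrt k+26\Lambda^{-11/2}\le3\sqrt k$.

Let $p\in\R^I$ satisfy $0\le p\le2\tau\omega$. By \eqref{eq:inv} and
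\eqref{eq:model}, there are $c\in\R$ and $\pi\in\R^I$ with
\begin{equation}\label{eq:steer}
\norm{U(p)}_1\le4\Lambda^{3/2}\tau,\qquad M_IU(p)=p+c\one+\pi,\qquad
\norm\pi_\infty\le\tau/100 .
\end{equation}
Since $U(p)$ has sum zero and support in $J$, we have $\mu^{\star\top}MU(p)=0$.
Thus $c=-\ip{\mu^\star}{p+\pi}$, and
\begin{equation}\label{eq:steer2}
M_IU(p)\ge-7\sqrt k\,\tau\,\one .
\end{equation}

We prove by induction that each stage starts from a policy $y$ such that
\begin{equation}\label{eq:invariant}
\norm{y-\nu^\star}_1\le\Lambda^{5/2}\tau,\qquad \ex(y)\le14\sqrt k\,\tau,
\end{equation}
and likewise for $x$. This holds at the first stage, where $\eps=\sqrt k\,\tau$ and
$13\sqrt k\le\sqrt\Lambda$.

Consider any vector $y'$ with
$\norm{y'-\nu^\star}_1\le2\Lambda^{5/2}\tau\le2\Lambda^{-5}$. It satisfies
$y'_b\ge\nu_b/2\ge1/(2\omega_b^2)$ on $J$, and $(My')_a>v$ outside $I$. For $y'=y$,
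the first property gives the condition of Lemma~\ref{lem:block}. For $y'=y+U(p)$,
the two properties and \eqref{eq:steer2} show that $y'$ is a policy with
$\ex(y')\le21\sqrt k\,\tau$. This proves the bound on the gap.

In step 2, \eqref{eq:steer} and $\omega_{a_0}\le\omega_a$ give
\[
|\hat d_a-\hat d_{a_0}-\tau\omega_a\chi_a|\le4\zeta\tau\omega_a+\tau/50
<\tau\omega_a/2,
\]
so all bits are decoded correctly. Each player sends $O(k\log(1/\tau))$ bits, at
$k-1\ge k/2$ bits per block. This gives the number of blocks.

In step 3, since $M_I\nu^\star$ is constant, we have $y^+=\nu^\star+U(p)$ for
\[
p=\tau\omega-(\bar f-M_Iy)+(\hat M_I-M_I)(y-\nu^\star).
\]
Here $|p_a-\tau\omega_a|\le2\zeta\tau\omega_a+\Lambda^{-1/2}\tau\le\tau\omega_a$,
so \eqref{eq:steer} and \eqref{eq:steer2} apply. They show that
$\norm{y^+-\nu^\star}_1\le4\Lambda^{3/2}\tau$, and then that $y^+$ is a policy with
$\ex(y^+)\le7\sqrt k\,\tau$. This is \eqref{eq:invariant} at scale $\tau/2$.
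\end{proof}

\begin{lemma}\label{lem:complete}
Consider a $\kappa$-regular game and an epoch with $\Lambda\ge10^4(K+\kappa)$. If
$k\ge2$, the first handshake opens the channel and the calibration succeeds. If
$k=1$, the channel does not open.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:unique}, $\mu$ and $\nu$ are within $\Lambda^{-6}$ of $\mu^\star$
and $\nu^\star$. So the heavy actions are exactly those of the supports. Every other
action is bad, since $\eps s_i\ge G(w)_i/6\ge1/(12\kappa)$.

Let $k\ge2$. The action $b$ of the first handshake has $s_b\le\ip s\nu\le3$. Hence
$e_b\in Y$, and $b\in J$ because $b$ is not bad. As
$\norm{e_b-\nu^\star}_1\ge2/\kappa$, \eqref{eq:inv} gives
$\norm{M_I(e_b-\nu^\star)}_\infty\ge2/\kappa^2$. Thus
$\norm{M_I(e_b-\nu)}_\infty\ge\Lambda^{-2}$, and
\[
\dual{M(e_b-\nu)}\ge1/(3\Lambda^3)>100\eps .
\]
The channel opens by Lemma~\ref{lem:query}(ii). The calibration succeeds because
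$\sigma(\hat M_{IJ})\ge1/\kappa-\Lambda^{-3}\ge1/\Lambda$.

Let $k=1$ and $y\in Y$. Both $y$ and $\nu$ have mass at most $3\Lambda\eps$ outside
the single action of $J$. Every shift $d=\rho_jM(y-\nu)$ therefore has
$\norm d_\infty\le\Lambda\eps$. For a bad action $a$, this gives
$|d_a|/s_a\le\Lambda^2\eps^2\le\eps/5$. For the heavy action $a$, \eqref{eq:mean}
gives $|d_a|\le|\ip d\mu|+6\Lambda^2\eps^2\le\eps/5$. So the min-player is never
alerted, and by symmetry neither is the max-player.
\end{proof}

\section{Proof - Final bounds}\label{app:final}

\paragraph{The good event:}
Call \emph{failure} an inaccurate block, or a completed run that violates
\eqref{eq:vi}. Until the first failure, Lemmas~\ref{lem:query}, \ref{lem:anchor}
and~\ref{lem:track} show by induction that the players follow the same schedule,
that every epoch starts from an anchor, and that Lemma~\ref{lem:block} applies to
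the next block.

In each of the three algorithms, an epoch has $O(K/\eps^2)$ blocks. By
Lemmas~\ref{lem:block} and~\ref{lem:solver}, it contains the first failure with
probability $O(K^2\eps^{-2}e^{-L})=O(\delta\eps/C_0)$. Given the past, a tracking
stage contains it with probability $O(\delta\tau/C_0)$. The levels $\eps$ sum to at
most $8$, and the scales $\tau$ to at most $1$. For $C_0$ large enough, there is no
failure with probability at least $1-\delta$. We work on this event.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A short run has $O(m^2\log K)$ blocks and a long run has $O(m\log K/\eps)$ blocks.
As $m=O(1/\eps)$, an epoch lasts $O(K\log K\cdot mL/\eps^3)$ rounds. These bounds
grow geometrically, so a round $t$ in the epoch of level $\eps$ satisfies
\begin{equation}\label{eq:time}
t\le\frac{CK}{\eps^3}\log^3\Big(\frac{K}{\delta\eps}\Big).
\end{equation}
Either $\eps\le1/t$, or the logarithm is at most $\log(Kt/\delta)$. In both cases
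$\eps\le C\log(Kt/\delta)(K/t)^{1/3}$. Finally, $\EG(w^t)\le3\eps$ by
Lemma~\ref{lem:query}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:silent}]
The gap is at most $3\eps$ by Lemma~\ref{lem:query}(i). An epoch has
$O(\log K/\eps^2)$ blocks, so \eqref{eq:time} becomes
$t\le CK\eps^{-4}\log^2(K/(\delta\eps))$. We conclude as above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
The two additions keep the gap below $3\eps$ and preserve \eqref{eq:time}. So the
bound of Theorem~\ref{thm:main} holds until tracking starts. Suppose that it starts
after round $T$, in the epoch of level $\eps$. For $T<t\le2T$,
Lemma~\ref{lem:track} gives $\EG(w^t)\le35\eps$. As \eqref{eq:time} still holds
with a doubled constant, the same bound follows.

Let $t>2T$ lie in the stage of scale $\tau$. Summing the lengths of the stages gives
$t/2\le C\tau^{-2}\log^2(K/(\delta\tau))$. Arguing as after \eqref{eq:time}, we get
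$\tau\le C\log(Kt/\delta)/\sqrt t$, and Lemma~\ref{lem:track} yields
\begin{equation}\label{eq:fast}
\EG(w^t)\le C\log(Kt/\delta)\sqrt{k/t}.
\end{equation}
Since $t\ge n\ge K$, this implies the bound of Theorem~\ref{thm:main}.

Now let the game be $\kappa$-regular. The first level $\eps_\star$ with
$\Lambda\ge10^4(K+\kappa)$ is of order $(K+\kappa)^{-8}$. By \eqref{eq:time}, the
epochs of level at least $\eps_\star$ take at most
\[
T_\star=C(K+\kappa)^{25}\log^3((K+\kappa)/\delta)
\]
rounds in total, tracking excluded. By Lemmas~\ref{lem:unique} and~\ref{lem:sound},
a successful calibration always finds the true supports.

If $k\ge2$, Lemma~\ref{lem:complete} shows that tracking starts by round $T_\star$.
So \eqref{eq:fast} holds for all $t>2T_\star$.

If $k=1$, tracking never starts, and by Lemma~\ref{lem:complete} each later epoch
has $O(m^2\log K)$ blocks. A round $t>2T_\star$ in the epoch of level $\eps$ then
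satisfies $t/2\le CK\eps^{-2}\log^4(K/(\delta\eps))$. Hence
$\EG(w^t)\le3\eps\le C\log^2(Kt/\delta)\sqrt{K/t}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\eta=\frac1{24}\sqrt{k/t}\le\frac1{24k}$. For $\chi\in\{\pm1\}^{k/2}$, set
$c_{2j}=-c_{2j-1}=\chi_j\eta$, and take Bernoulli losses of means
\[
M_{ab}=\tfrac13+\tfrac13\one\{a=b\}+c_a\in[\tfrac14,\tfrac34].
\]
The uniform policy $\mu^\star$ and the policy $\nu^\star_b=1/k-3c_b\ge1/(2k)$ form
a minimax profile, and $\sigma(M)=1/(3k)$. So the game is $3k$-regular. For every
$\nu$, the coordinates of $M\nu$ have average $v$. Therefore
\[
\ex(\nu)\ge\frac1k\sum_{j}\big|(M\nu)_{2j}-(M\nu)_{2j-1}\big|
\ge\frac{2\eta}k\sum_j\one\{\chi_j(\nu_{2j}-\nu_{2j-1})\ge0\}.
\]
Let $N_j$ count the rounds before $t$ in which row $2j-1$ or row $2j$ is played.
The Kullback-Leibler divergence between the law of the full history under $\chi$
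and its law with $\chi_j$ flipped is at most $\frac{16}3(2\eta)^2\,\E_\chi N_j$.
Its average over $j$ is at most $44\eta^2t/k<0.08$. By the inequalities of Pinsker
and Jensen, the average total variation distance is at most $0.2$. For $\nu=\nu^t$,
the indicators above thus have mean at least $0.4$, on average over $\chi$ and $j$.
Some $\chi$ therefore has $\E_\chi[\EG(w^t)]\ge0.4\,\eta=\frac1{60}\sqrt{k/t}$.
\end{proof}

\end{document}
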